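# On Barycenter Stability: A Sharp Dimension-Free Relative Entropy Inequality on Gaussians and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Semi-Unbalanced Optimal Transport (SUOT) barycenter is the Wasserstein barycenter of inputs that have been moved in Kullback–Leibler divergence. We determine how far such a move can displace the barycenter in the same divergence. Let $\gamma_1,\dots,\gamma_n$ be Gaussians on $\mathbb R^d$ with barycenter $\gamma_\star$, and let $\beta$ be a barycenter of arbitrary measures $\mu_1,\dots,\mu_n$, with the same weights $w_i$. We prove that
$$\mathrm{KL}(\beta\|\gamma_\star)\le\kappa\sum_i w_i\,\mathrm{KL}(\mu_i\|\gamma_i),$$
where $\kappa$ is a condition number of the Gaussian family. The constant is sharp and does not depend on $d$ or $n$. The same argument gives a hypercontractive-type inequality for Rényi divergences and a Lipschitz bound in Hellinger distance. Consequently the ordinary and the SUOT barycenters of arbitrarily contaminated Gaussians recover the clean barycenter in total variation. We extend the Hellinger bound, still dimension-free, to non-Gaussian families with smooth transport maps.

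## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average distributions, and in practice its inputs are known only approximately. For noisy Gaussian inputs, Nguyen, Le, Nguyen, Pham and Ho [17] let each input move at a Kullback–Leibler (KL) price before averaging. They analyze this SUOT-based barycenter for exact Gaussians, and use density plots to argue that it stays near the clean barycenter under contamination.

Their proposal raises a question about the barycenter map itself. *If the inputs are close to Gaussians in an information divergence, is their barycenter close to the Gaussian barycenter in the same sense?*

Known stability estimates, such as [5], measure the error in $W_2$, which controls neither densities nor probabilities of events. The density of a barycenter is built from Jacobians of transport maps, so controlling it is a second-order stability problem for a system of Monge–Ampère equations. The data-processing inequality does not apply, because the barycenter is not obtained from its inputs by a fixed Markov kernel. Displacement convexity [1, 15] gives an answer when all the reference Gaussians coincide, that is, when there is nothing to average.

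**Contributions.** We answer the question for any family of nondegenerate Gaussians. The perturbed inputs need only have finite second moments.

1. We prove the relative entropy inequality of the abstract and its Rényi analogues (Theorem 1).
2. We show that the barycenter map is Lipschitz in Hellinger distance at every Gaussian family (Theorem 2). This gives total variation guarantees under arbitrary contamination, also for the SUOT-based barycenter (Theorem 3).
3. We prove the Hellinger bound at non-Gaussian families with smooth transport maps and a Poincaré inequality (Theorem 4).
4. We show that the constant $\kappa$ is optimal, and that a Lipschitz bound in total variation is false (Proposition 1).

**Organization.** Section 2 collects the facts we use, and Section 3 sets up the problem. Section 4 states the results and Section 5 shows their sharpness. Sections 6 and 7 discuss earlier work and limitations. All proofs are in the supplementary material.

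## 2 Background

**Notations.** $\mathcal P_2$ is the set of probability measures on $\mathbb R^d$ with finite second moment. The weights $w_1,\dots,w_n$ are positive and sum to one. We write $DT$ for a Jacobian matrix, $\preceq$ for the Loewner order, $\|\cdot\|_F$ for the Frobenius norm, and $p'=p/(p-1)$. For a square matrix $A$ with $\det(I+A)>0$, we set
$$\Phi(A)=\operatorname{tr}A-\log\det(I+A).$$

### 2.1 Wasserstein barycenters

A barycenter of $\mu_1,\dots,\mu_n\in\mathcal P_2$ is a minimizer of $\sum_iw_iW_2^2(\mu_i,\cdot)$. We use the following facts from [1].

- A barycenter exists, and it is unique if some input has a density.
- If $T_i$ are gradients of convex functions and $\sum_iw_iT_i=\mathrm{id}$, then $\beta$ is a barycenter of the measures $(T_i)_\#\beta$.
- The barycenter of nondegenerate Gaussians $\gamma_i=\mathcal N(m_i,\Sigma_i)$ is $\gamma_\star=\mathcal N(\sum_iw_im_i,\Sigma)$, where $\Sigma\succ0$ solves
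$$\Sigma=\sum_iw_iG_i,\qquad G_i:=(\Sigma^{1/2}\Sigma_i\Sigma^{1/2})^{1/2}.\tag{1}$$

### 2.2 Information divergences

Besides KL, we use
$$\mathsf R_p(\mu\|\nu)=\tfrac1{p-1}\log\int\Big(\frac{d\mu}{d\nu}\Big)^pd\nu,\qquad \mathsf H^2(\mu,\nu)=1-\int\sqrt{d\mu\,d\nu},$$
and $\mathsf{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The Rényi divergence $\mathsf R_p$ is infinite unless $\mu\ll\nu$. It is nondecreasing and left-continuous in $p\in(1,\infty]$, with $\mathsf R_\infty=\log\|d\mu/d\nu\|_\infty$. The Hellinger distance $\mathsf H$ is a metric, $\mathsf H^2\le\mathsf{TV}\le\sqrt2\,\mathsf H$, and $2\mathsf H^2\le\mathrm{KL}$.

## 3 The SUOT-based Barycenter and the Stability Problem

Given observed measures $\alpha_i$ and $\tau>0$, the SUOT-based barycenter of [17] is the component $\beta$ of a minimizer of
$$\frac1n\sum_{i=1}^n\Big[W_2^2(\mu_i,\beta)+\tau\,\mathrm{KL}(\mu_i\|\alpha_i)\Big],\qquad \beta,\mu_1,\dots,\mu_n\in\mathcal P_2.\tag{2}$$
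At a minimizer, $\beta$ is a Wasserstein barycenter of the relaxed inputs $\mu_i$. When the $\alpha_i$ are contaminated, the $\mu_i$ may be neither Gaussian nor absolutely continuous. We therefore need estimates that hold for all $\mu_i\in\mathcal P_2$. They depend on the clean Gaussians through one number.

**Assumption 1.** There are $\kappa\ge1$ and a matrix $\Lambda\succ0$, commuting with each $G_i$, such that $\Lambda\preceq G_i\preceq\kappa\Lambda$ for all $i$.

The $G_i$ need not commute with each other, and every Gaussian family satisfies the assumption for some $\kappa$.

- If $aI\preceq\Sigma_i\preceq bI$, one can take $\Lambda=aI$ and $\kappa=b/a$. Indeed, operator monotonicity of the square root gives $\sqrt a\,\Sigma^{1/2}\preceq G_i\preceq\sqrt b\,\Sigma^{1/2}$. Then (1) gives $aI\preceq\Sigma\preceq bI$, and hence $aI\preceq G_i\preceq bI$.
- If the $\Sigma_i$ commute, then $G_i=\Sigma^{1/2}\Sigma_i^{1/2}$. One can take for $\kappa$ the largest ratio between two inputs' standard deviations along a vector of a common eigenbasis. In particular, $\kappa=1$ for equal covariances.

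## 4 Studies on Gaussians and Beyond

In Sections 4.1–4.3, the Gaussians $\gamma_i$ satisfy Assumption 1.

### 4.1 A Relative Entropy Inequality for Barycenters

**Theorem 1.** *Let $\beta$ be any barycenter of $\mu_1,\dots,\mu_n\in\mathcal P_2$. Then*
$$\mathrm{KL}(\beta\|\gamma_\star)\le\kappa\sum_iw_i\,\mathrm{KL}(\mu_i\|\gamma_i).\tag{3}$$
*Moreover, if $1<p\le\infty$ and $q$ is defined by $q'=\kappa p'$, then*
$$\mathsf R_q(\beta\|\gamma_\star)\le\kappa\sum_iw_i\,\mathsf R_p(\mu_i\|\gamma_i).\tag{4}$$

For example, take $p=\infty$ and apply Hölder's inequality. If $\mu_i\le K\gamma_i$ for all $i$, then $\beta(E)\le K\gamma_\star(E)^{1/\kappa}$ for every Borel set $E$.

The proof is in Appendix B, and its idea is as follows. After a linear change of coordinates, input $i$ is the image of $\beta$ under $y+P_iv_i(y)$, where $P_i=G_i^{-1}$ and $\sum_iw_iv_i=0$. If the $P_i$ are equal, the first-order terms of the log-Jacobians cancel on averaging; this is the classical argument. In general they do not cancel. We therefore subtract $\theta=1-1/\kappa$ times the log-Jacobian of a second map $y+Q_iv_i(y)$, chosen so that $P_i-\theta Q_i$ does not depend on $i$. The second map is still injective, so the subtracted term has a favorable sign after integration.

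**Remark 1.** The proof also controls the transport maps and their Jacobians. Let the $\gamma_i$ be centered, let $S_i=\Sigma^{-1/2}G_i\Sigma^{-1/2}$, and let $T_i$ be the optimal map from $\beta$ to $\mu_i$. When the right side of (3) is finite, one may add to its left side the nonnegative term
$$\sum_iw_i\int\Big[\tfrac12\big|\Sigma_i^{-1/2}(T_i(y)-S_iy)\big|^2+\Phi\big(S_i^{-1}DT_i(y)-I\big)\Big]\,d\beta(y).$$

### 4.2 Arbitrary Contamination

Outliers can make relative entropy infinite. The next theorem allows them.

**Theorem 2.** *Let $\beta$ be any barycenter of $\mu_1,\dots,\mu_n\in\mathcal P_2$. Then*
$$\mathsf H^2(\beta,\gamma_\star)\le\kappa\,\min\Big\{5\sum_i\mathsf H^2(\mu_i,\gamma_i),\ \sum_i\mathsf{TV}(\mu_i,\gamma_i)\Big\}.$$

Suppose that an adversary moves a fraction $\varepsilon_i$ of input $i$ anywhere. Then
$$\mathsf{TV}(\beta,\gamma_\star)\le\Big(2\kappa\sum_i\varepsilon_i\Big)^{1/2}$$
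in every dimension, although $W_2(\beta,\gamma_\star)$ can be arbitrarily large.

The theorem also transfers Gaussian approximations from the inputs to the barycenter. For instance, in divide-and-conquer Bayesian inference [20], Bernstein–von Mises bounds for the subset posteriors become total variation bounds for their barycenter. The proof is in Appendix B.

### 4.3 Recovery by the SUOT-based Barycenter

Take $w_i=1/n$ and put $V=\frac1n\sum_iW_2^2(\gamma_i,\gamma_\star)$.

**Theorem 3.** *Let $\alpha_i=(1-\varepsilon_i)\gamma_i+\varepsilon_i\zeta_i$, where $0\le\varepsilon_i<1$ and the $\zeta_i$ are arbitrary probability measures. Let $(\beta,\mu_1,\dots,\mu_n)$ minimize (2). Then*
$$\mathsf H^2(\beta,\gamma_\star)\le5\kappa\Big(\frac{nV}\tau+2\sum_i\log\frac1{1-\varepsilon_i}\Big).$$
*If all $\varepsilon_i=0$ and $\Sigma_i\preceq bI$, then $\mathrm{KL}(\beta\|\gamma_\star)\le8\kappa bV/\tau^2$.*

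The first bound is a density-level recovery guarantee of the kind that the experiments of [17] suggest. The second bounds the bias due to the relaxation. The proof is in Appendix C.

### 4.4 Non-Gaussian References

**Assumption 2.** The probability measure $\nu=e^{-U}dy$ has $L$-Lipschitz $\nabla U$ and satisfies $\operatorname{Var}_\nu f\le C_P\int|\nabla f|^2d\nu$ for all $C^1$ functions $f$. The maps $S_i=\nabla\psi_i$ satisfy $\sum_iw_iS_i=\mathrm{id}$ and, for some $a>0$,
$$aI\preceq DS_i\preceq bI,\qquad\|DS_i(y)-DS_i(y')\|_F\le M|y-y'|.$$

Then $\nu$ is the barycenter of the measures $\nu_i=(S_i)_\#\nu$. No log-concavity is required.

**Theorem 4.** *Under Assumption 2 there is a constant $C=C(a,b,L,M,C_P)$, independent of $d$ and $n$, with the following property. Every barycenter $\beta$ of measures $\mu_1,\dots,\mu_n\in\mathcal P_2$ satisfies*
$$\mathsf H^2(\beta,\nu)\le\frac{C}{\min_iw_i}\sum_i\mathsf H^2(\mu_i,\nu_i).$$

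Only the reference problem has to be regular. For example, the barycenter of any density estimators of the $\nu_i$ with finite second moments inherits their Hellinger rate. The proof is in Appendix D.

## 5 Examples and Sharpness

**Proposition 1.**

1. *For every $\kappa>1$, the constant in (3) cannot be lowered, even for $d=1$ and $n=2$.*
2. *For every $s\ge1$ there are two planar Gaussians with $aI\preceq\Sigma_i\preceq bI$ and $b/a=9s$ with the following properties. The constant in (3) must be at least $s/4$, and the Hellinger constant in Theorem 2 must be at least $s/8$. Moreover, inputs with finite $\mathsf R_\infty$ can give $\mathsf R_q(\beta\|\gamma_\star)=\infty$ for all $q$ with $q'\le s/16$.*
3. *The sums in Theorem 2 cannot be replaced by weighted averages with a constant independent of $n$ and $d$, even for $\kappa=1$.*
4. *There are two planar Gaussians for which no bound $\mathsf{TV}(\beta,\gamma_\star)\le C\sum_i\mathsf{TV}(\mu_i,\gamma_i)$ holds.*

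Part 2 shows that both the linear dependence on the condition number and the loss of exponent in (4) are necessary, up to absolute factors. Part 4 explains why the Lipschitz estimates are stated in Hellinger distance. The proof is in Appendix E.

## 6 Related work

For identical reference Gaussians, (3) is the convexity of relative entropy along barycenters, due to McCann [15] for $n=2$ and to Agueh and Carlier [1] in general. Kolesnikov and Werner [12] and Courtade and Wang [9] bound the barycenter *cost* by entropies relative to a single Gaussian. We know of no earlier version of (3) for distinct covariances, even for $n=2$.

Carlier, Delalande and Mérigot [5] prove that barycenters are $1/6$-Hölder in $W_2$ on compact domains. They need no regularity of the barycenter, but their conclusion is in a weak metric and their constant depends on the dimension. Entropically penalized barycenters are studied in [6], and other robust formulations in [4, 11, 13]. For two marginals, De Philippis and Figalli [10] prove qualitative Sobolev stability of transport maps, and [3] gives quantitative stability for regular densities by linearization.

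We borrow two ideas. Splitting a log-Jacobian into a linear part and a nonnegative remainder comes from the transport proofs of Gaussian inequalities [8, 21]. The duality-gap estimate in Step 1 of Appendix D follows [7, 14]. The new ingredient is the second injective map. The exponent $\kappa/(\kappa-1)$ in (4) resembles Astala's exponent for quasiconformal maps [2], but we do not use that theory.

## 7 Conclusion

Around any Gaussian family, the barycenter map satisfies a data-processing inequality up to a sharp factor $\kappa$. Its Hellinger form persists at smooth non-Gaussian families.

The results have three limitations. For contamination of size $\varepsilon$ we prove a total variation error $O(\sqrt\varepsilon)$ and rule out $O(\varepsilon)$, but we do not identify the exact order. Theorem 4 assumes smooth reference maps. Finally, Theorem 3 shows that the SUOT-based barycenter inherits the stability of the ordinary one; it does not show that the relaxation improves on it in Hellinger distance.

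---

# Supplementary Materials

Appendix A contains the common lemmas. Appendices B–E prove the results in the order stated.

## A Supporting Lemmas

Throughout, $\beta$ is a barycenter of $\mu_1,\dots,\mu_n\in\mathcal P_2$ and $Y\sim\beta$. The first lemma is essentially known [1].

**Lemma 1.** *There are Lipschitz maps $T_i:\mathbb R^d\to\mathbb R^d$, each the gradient of a convex function, such that $X_i=T_i(Y)\sim\mu_i$ and $\sum_iw_iT_i(y)=y$ on $\operatorname{supp}\beta$. The law of $(X_1,\dots,X_n,Y)$ minimizes $\mathbb E\sum_iw_i|X_i-Y|^2$ among all laws with $X_i\sim\mu_i$.*

*Proof.* Glue optimal couplings $(Y,X_i)$ along $Y$. The resulting law is a minimizer because $\beta$ is a barycenter. With $\bar X=\sum_iw_iX_i$, we have
$$\sum_iw_i|X_i-Y|^2=\sum_iw_i|X_i|^2-|\bar X|^2+|\bar X-Y|^2.$$
Hence $Y=\bar X$, and $\mathbb E|\bar X|^2$ is maximal among couplings of the $\mu_i$.

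We may re-couple $X_i$ with the block $(X_j)_{j\ne i}$ in any way. So $(w_iX_i,\,Y-w_iX_i)$ is an optimal coupling of its marginals. By the Knott–Smith criterion [22, Theorem 2.12], $Y-w_iX_i\in\partial g(w_iX_i)$ almost surely for some proper lower semicontinuous convex $g$. Equivalently, $w_iX_i=\operatorname{prox}_g(Y)$.

A proximal map is $1$-Lipschitz and is the gradient of a convex function [16]. Take $T_i=\operatorname{prox}_g/w_i$. The identity $\sum_iw_iT_i(y)=y$ extends to the support by continuity. ∎

The derivative of a Lipschitz map vanishes almost everywhere on its zero set. Hence $\sum_iw_iDT_i=I$ Lebesgue-almost everywhere on $\operatorname{supp}\beta$.

Let $\Omega_i$ be the set where $DT_i$ exists and is symmetric positive definite. Then
$$\langle T_i(y')-T_i(y),\,y'-y\rangle>0\qquad(y\in\Omega_i,\ y'\ne y).\tag{5}$$
Indeed, $t\mapsto\langle T_i(y+t(y'-y)),y'-y\rangle$ is nondecreasing and has positive derivative at $0$.

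**Likelihood ratios.** Let $\nu$ have a positive density and let $X\sim\mu$. Let $f$ be the density of the absolutely continuous part of $\mu$, and let $N$ be a Lebesgue-null set carrying the singular part. The *ratio* of $(\mu,\nu)$ at $X$ is $r=\mathbf 1_{X\notin N}\,\nu(X)/f(X)$. It satisfies $\mathbb E[r\mathbf 1_{X\in E}]\le\nu(E)$ for Borel $E$, and
$$\mathrm{KL}=\mathbb E[-\log r],\quad\mathsf R_p=\tfrac1{p-1}\log\mathbb E\,r^{1-p},\quad\mathsf H^2=1-\mathbb E\sqrt r,\quad\mathsf{TV}=\mathbb E(1-r)_+ .$$
In particular, $\mathbb E(1-\sqrt r)^2\le2\mathsf H^2$.

Now let $\nu=e^{-U}dy$ and $\nu_i=(S_i)_\#\nu$, where each $S_i$ is a bi-Lipschitz $C^1$ diffeomorphism. Let $r_0$ be the ratio of $(\beta,\nu)$ at $Y$, let $r_i$ be the ratio of $(\mu_i,\nu_i)$ at $X_i$, and put
$$\bar r=\prod_{i=1}^nr_i^{w_i}.$$
For a Lipschitz map $\Psi$, put $J_\Psi=e^{U-U\circ\Psi}|\det D\Psi|$. We read $r_0J_\Psi(Y)$ as $0$ when $r_0=0$.

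**Lemma 2.** *(a) If $\Psi$ is injective on a Borel set $E$, then $\mathbb E[r_0J_\Psi(Y)\mathbf 1_{Y\in E}]\le1$.*

*(b) With $z_i=S_i^{-1}\circ T_i$, we have $r_i=r_0J_{z_i}(Y)$ almost surely.*

*Proof.* (a) By the area formula, the expectation is at most
$$\int_Ee^{-U\circ\Psi}|\det D\Psi|\,dy=\nu(\Psi(E))\le1.$$

(b) Ratios are invariant under diffeomorphisms, so $r_i$ is the ratio of $((z_i)_\#\beta,\nu)$ at $z_i(Y)$. Let $f$ and $N$ be as above for $\beta$.

The area formula shows that $z_i(N\cup\Omega_i^c)$ is Lebesgue-null. Hence both sides vanish almost surely on $\{Y\in N\cup\Omega_i^c\}$.

By (5), $z_i$ is injective on $\Omega_i$. So it pushes the restriction of $\beta$ to $\Omega_i\setminus N$ to a measure with density $f(y)/|\det Dz_i(y)|$ at $z_i(y)$. This gives the formula on the remaining event. ∎

Lemma 2 uses only that $T_i$ is a Lipschitz gradient of a convex function that pushes $\beta$ to $\mu_i$. On $\{\bar r>0\}$ we have almost surely $r_0>0$ and $Y\in\bigcap_i\Omega_i$. Identities that hold Lebesgue-almost everywhere on $\operatorname{supp}\beta$ also hold at $Y$ on this event.

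**Lemma 3.** *Let $A$ be symmetric, $P\succ0$, $P^{-1}+A\succ0$ and $0\preceq Q\preceq P$. Then $\det(I+QA)>0$ and $0\le\Phi(QA)\le\Phi(PA)$.*

*Proof.* Choose $c\in[0,1)$ with $A\succeq-cP^{-1}$. The eigenvalues $t_k$ of $QA$ are those of $Q^{1/2}AQ^{1/2}\succeq-cI$. Hence the determinant is positive and $\Phi(QA)=\sum_k(t_k-\log(1+t_k))\ge0$.

For $0<t\le1$ put $Q_t=Q+t(P-Q)$. Then $Q_t\succ0$ and $Q_t^{-1}+A\succ0$, so
$$\frac d{dt}\Phi(Q_tA)=\operatorname{tr}\big[(P-Q)\,A\,(Q_t^{-1}+A)^{-1}A\big]\ge0.\qquad∎$$

**Lemma 4.** $1-\mathbb E\sqrt{\bar r}\le\min\big\{5\sum_i\mathsf H^2(\mu_i,\nu_i),\ \sum_i\mathsf{TV}(\mu_i,\nu_i)\big\}$.

*Proof.* The second bound follows from $1-\sqrt{\bar r}\le\sum_i(1-r_i)_+$. For the first, we show that for all $s_i\ge0$,
$$\prod_is_i^{w_i}\ge\sum_iw_is_i-2\sum_i(s_i-1)^2.\tag{6}$$
If all $s_i\ge\frac14$, use $e^x\ge1+x$ and $\log s\ge(s-1)-2(s-1)^2$, which holds for $s\ge\frac14$.

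Otherwise put $x=1-\min_is_i>\frac34$ and $y=\max_is_i-1$. We may assume that the $s_i$ are not all equal. Since $2x^2-x\ge\frac38$ and $y-2y^2\le\frac18$,
$$\sum_iw_is_i-\prod_is_i^{w_i}\le x+y\le2x^2+2y^2\le2\sum_i(s_i-1)^2 .$$
This proves (6). Taking $s_i=\sqrt{r_i}$ and expectations gives $1-\mathbb E\sqrt{\bar r}\le\sum_i(w_i+4)\mathsf H^2(\mu_i,\nu_i)$. ∎

## B Proofs for Theorem 1 and Theorem 2

Translating $\mu_i$ and $\gamma_i$ by $-m_i$ translates both barycenters by the same vector. So assume $m_i=0$.

Replace $Y$ by $\Sigma^{-1/2}Y$, $X_i$ by $\Sigma^{1/2}X_i$, and $T_i$ by $\Sigma^{1/2}T_i(\Sigma^{1/2}\,\cdot)$. The new $T_i$ is again a Lipschitz gradient of a convex function. The references become $\nu=\mathcal N(0,I)$ and $\nu_i=(G_i)_\#\nu$, and the ratios are unchanged.

Put $v_i(y)=T_i(y)-G_iy$ and $A_i=Dv_i$. The new maps satisfy $\sum_iw_iT_i(y)=\Sigma y$ on the support of $Y$. By (1),
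$$\sum_iw_iv_i=0,\qquad\sum_iw_iA_i=0\tag{7}$$
almost everywhere on that support. Define
$$\theta=1-\frac1\kappa,\qquad P_i=G_i^{-1},\qquad Q_i=\frac{P_i-(\kappa\Lambda)^{-1}}{\theta},$$
with $Q_i=0$ if $\kappa=1$. By Assumption 1, $Q_i$ commutes with $P_i$, and
$$0\preceq Q_i\preceq P_i,\qquad P_i-\theta Q_i=(\kappa\Lambda)^{-1}.\tag{8}$$
For the upper bound, note that $P_i-Q_i=(\Lambda^{-1}-P_i)/(\kappa\theta)\succeq0$ when $\kappa>1$.

Consider the maps
$$z_i(y)=y+P_iv_i(y)=G_i^{-1}T_i(y),\qquad Z_i(y)=y+Q_iv_i(y).$$

**Lemma 5.** *$Z_i$ is injective on $\Omega_i$.*

*Proof.* Suppose $Z_i(y)=Z_i(y')$ with $y\in\Omega_i$. Put $\Delta y=y'-y$ and $\Delta T=T_i(y')-T_i(y)$. Then
$$Q_i\,\Delta T+(I-Q_iG_i)\,\Delta y=0.$$
In a common eigenbasis of $Q_i$ and $G_i$, this reads $q_k\Delta T_k+(1-q_kg_k)\Delta y_k=0$. By (8), both coefficients are nonnegative, and they do not both vanish. So $\Delta T_k\Delta y_k\le0$ for every $k$, and (5) forces $\Delta y=0$. ∎

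All the Gaussian results follow from the next pointwise inequality.

**Lemma 6.** *There is a random variable $g\ge0$ with $\mathbb Eg\le1$ such that, almost surely on $\{\bar r>0\}$,*
$$\bar r\le\big(e^{-\mathcal B}r_0\big)^{1/\kappa}g^{\theta},\qquad\text{where}\quad\mathcal B=\sum_iw_i\Big[\tfrac12|P_iv_i|^2+\Phi(P_iA_i)\Big](Y)\ge0.\tag{9}$$

*Proof.* Fix $y\in\Omega_i$, so that $P_i^{-1}+A_i=DT_i\succ0$. For $0\preceq Q\preceq P_i$ and $\Psi=\mathrm{id}+Qv_i$, we have
$$-\log J_\Psi=\ell_i(Q)+B_i(Q),$$
where
$$\ell_i(Q)=\langle y,Qv_i\rangle-\operatorname{tr}(QA_i),\qquad B_i(Q)=\tfrac12|Qv_i|^2+\Phi(QA_i).$$

The function $\ell_i$ is linear in $Q$. So (8) and (7) give
$$\sum_iw_i\big[\ell_i(P_i)-\theta\ell_i(Q_i)\big]=\sum_iw_i\,\ell_i\big((\kappa\Lambda)^{-1}\big)=0 .$$
Since $Q_i$ and $P_i$ commute, $|Q_iv_i|\le|P_iv_i|$. Together with Lemma 3, this gives $B_i(Q_i)\le B_i(P_i)$. Therefore, at $Y$ on $\{\bar r>0\}$,
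$$\sum_iw_i\big[-\log J_{z_i}+\theta\log J_{Z_i}\big]\ge(1-\theta)\sum_iw_iB_i(P_i)=\mathcal B/\kappa.\tag{10}$$

Put $g=\prod_i(r_0J_{Z_i}(Y))^{w_i}$ on $\{\bar r>0\}$, and $g=0$ elsewhere. By Lemma 2(b), inequality (10) is exactly (9). By the arithmetic–geometric mean inequality, Lemma 5 and Lemma 2(a),
$$\mathbb Eg\le\sum_iw_i\,\mathbb E\big[r_0J_{Z_i}(Y)\mathbf 1_{Y\in\Omega_i}\big]\le1.\qquad∎$$

*Proof of Theorem 1.* We may assume that the right side is finite, so that $\bar r>0$ almost surely. Taking logarithms in (9) and using $\log g\le g-1$, we get
$$-\log r_0+\mathcal B\le\kappa\sum_iw_i(-\log r_i)+(\kappa-1)(g-1).$$
Taking expectations proves (3). In the original coordinates, $\mathbb E\mathcal B$ is the term in Remark 1.

For (4) with $p<\infty$, put $t=p-1$ and $s=q-1$. The relation $q'=\kappa p'$ is equivalent to $s\kappa/t+s(\kappa-1)=1$. By (9), $r_0^{-1}\le\bar r^{\,-\kappa}g^{\kappa-1}$. Two applications of Hölder's inequality give
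$$\mathbb E\,r_0^{-s}\le\big(\mathbb E\,\bar r^{\,-t}\big)^{s\kappa/t}(\mathbb Eg)^{s(\kappa-1)}\le\prod_i\big(\mathbb E\,r_i^{-t}\big)^{w_is\kappa/t}.$$
Take logarithms and divide by $s$. The case $p=\infty$ follows by letting $p\uparrow\infty$. ∎

*Proof of Theorem 2.* By (9) and the arithmetic–geometric mean inequality,
$$\sqrt{\bar r}\le\tfrac1\kappa\sqrt{r_0}+\theta\sqrt g .$$
This also holds on $\{\bar r=0\}$. Since $\mathbb E\sqrt g\le1$, we obtain
$$\mathsf H^2(\beta,\gamma_\star)=1-\mathbb E\sqrt{r_0}\le\kappa\big(1-\mathbb E\sqrt{\bar r}\big).$$
Lemma 4 finishes the proof. ∎

## C Proof for Theorem 3

Put $\delta_i=-\log(1-\varepsilon_i)$. Since $\gamma_i\le e^{\delta_i}\alpha_i$, we have $\mathrm{KL}(\gamma_i\|\alpha_i)\le\delta_i$. Comparing the minimizer of (2) with $(\gamma_\star,\gamma_1,\dots,\gamma_n)$ gives
$$\sum_i\mathrm{KL}(\mu_i\|\alpha_i)\le nV/\tau+\sum_i\delta_i .$$
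Moreover,
$$\mathsf H^2(\mu_i,\gamma_i)\le2\mathsf H^2(\mu_i,\alpha_i)+2\mathsf H^2(\alpha_i,\gamma_i)\le\mathrm{KL}(\mu_i\|\alpha_i)+\delta_i.$$
Since $\beta$ is a barycenter of the $\mu_i$, Theorem 2 gives the first claim.

Now let all $\varepsilon_i=0$. Put $K=\frac1n\sum_i\mathrm{KL}(\mu_i\|\gamma_i)$ and $c=\frac1n\sum_iW_2^2(\mu_i,\beta)$, so that $c+\tau K\le V$. Talagrand's inequality [21] states that $W_2^2(\mu_i,\gamma_i)\le2b\,\mathrm{KL}(\mu_i\|\gamma_i)$. By the minimality of $\gamma_\star$ and the triangle inequality, $\sqrt V\le\sqrt c+\sqrt{2bK}$. Hence
$$\tau K\le V-c\le2\sqrt V\sqrt{2bK},$$
that is, $K\le8bV/\tau^2$. Now apply (3). ∎

## D Proof for Theorem 4

Constants $C,c>0$ depend only on $a,b,L,M,C_P$. Put
$$h=\sum_i\mathsf H^2(\mu_i,\nu_i),\qquad v_i=T_i-S_i,\qquad\mathcal V=\sum_iw_i|v_i(Y)|^2 .$$
The identities $\sum_iw_iv_i=0$ and $\sum_iw_iDv_i=0$ hold almost everywhere on $\operatorname{supp}\beta$. We may assume $h\le1/16$, since $\mathsf H^2\le1$.

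**Step 1: the maps are close on a large event.** Let $\mathcal A=\{\min_ir_i\ge\frac14\}$. We claim that
$$\mathbb P(\mathcal A^c)\le8h,\qquad\mathbb E[\mathcal V\mathbf 1_{\mathcal A}]\le Ch.\tag{11}$$
The first bound is Markov's inequality for $(1-\sqrt{r_i})^2$. In particular, $\mathbb P(\mathcal A)\ge\frac12$.

Let $\mu_i'$ be the law of $X_i$ given $\mathcal A$. Then
$$\mu_i'(E)\le8\,\mathbb E[r_i\mathbf 1_{X_i\in E}]\le8\nu_i(E),\qquad\mathsf H^2(\mu_i',\mu_i)\le\mathbb P(\mathcal A^c)\le8h.$$
Thus $f_i=d\mu_i'/d\nu_i\le8$ and $\mathsf H^2(\mu_i',\nu_i)\le18h$. It follows that $\int(f_i-1)^2d\nu_i\le Ch$.

By [19, Theorem 1], $W_2(\mu_i',\nu_i)$ is at most twice the supremum of $\int\phi\,d(\mu_i'-\nu_i)$ over $C^1$ functions with $\int|\nabla\phi|^2d\nu_i\le1$. The measure $\nu_i$ has Poincaré constant at most $b^2C_P$. Hence $W_2^2(\mu_i',\nu_i)\le Ch$.

Normalize the potentials so that $\sum_iw_i\psi_i=|y|^2/2$, and put
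$$\Delta_i(x,y)=\psi_i(y)+\psi_i^*(x)-\langle x,y\rangle.$$
This is the Bregman divergence of $\psi_i^*$ between $x$ and $S_i(y)$, so
$$\tfrac1{2b}|x-S_i(y)|^2\le\Delta_i(x,y)\le\tfrac1{2a}|x-S_i(y)|^2 .$$
Also, $\sum_iw_i\Delta_i(x_i,y)$ differs from $\frac12\sum_iw_i|x_i-y|^2$ by a sum of functions of the individual $x_i$.

The law of $(X_1,\dots,X_n,Y)$ given $\mathcal A$ minimizes the quadratic cost among laws with marginals $\mu_i'$. Otherwise we could replace it on $\mathcal A$ and contradict Lemma 1. It therefore minimizes $\mathbb E\sum_iw_i\Delta_i$ as well. Compare it with $Y'\sim\nu$ and $X_i'\sim\mu_i'$ optimally coupled to $S_i(Y')$. This gives
$$\mathbb E[\mathcal V\mid\mathcal A]\le\frac ba\sum_iw_iW_2^2(\mu_i',\nu_i)\le Ch,$$
and proves (11).

**Step 2: a second injective map.** In Steps 2 and 3 we fix $i$ and drop it from the notation. Put
$$\lambda=\frac1{2b},\qquad\theta=1-\frac a{4b},\qquad R=S^{-1},\qquad z=R\circ T.$$
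Define the Lipschitz map $Z$ by
$$z-\mathrm{id}=\theta\,(Z-\mathrm{id})+\lambda v.\tag{12}$$
Then $|z(y)-y|+|Z(y)-y|\le C|v(y)|$. We claim that $Z$ is injective on $\{|v|\le\rho\}$ for a small $\rho=\rho(a,b,M)>0$.

Suppose that $Z(y)=Z(y')$ for two points of this set, and put $x=T(y)$, $x'=T(y')$. Then $|y-y'|\le C\rho$, and $x,x'$ lie within $C\rho$ of $S(y)$. By (12),
$$\theta Z(y)=R(x)-\lambda x+\lambda S(y)-(1-\theta)y,$$
and similarly for $y'$. Put $G=DS(y)$, $\Delta x=x'-x$ and $\Delta y=y'-y$. Since $DS$ and $DR$ are Lipschitz, subtracting the two identities gives
$$\big|(G^{-1}-\lambda I)\Delta x+(\lambda G-(1-\theta)I)\Delta y\big|\le C\rho\,(|\Delta x|+|\Delta y|).$$
The two matrices commute, and their spectra lie in $[\frac1{2b},\frac1a]$ and $[\frac a{4b},\frac12]$. Hence
$$|\Delta x+K\Delta y|\le C\rho(|\Delta x|+|\Delta y|)$$
for a symmetric matrix $K$ with $cI\preceq K\preceq CI$.

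For small $\rho$, this gives $|\Delta x|\le C|\Delta y|$. Monotonicity of $T$ then gives
$$0\le\langle\Delta x,\Delta y\rangle\le(-c+C\rho)|\Delta y|^2.$$
So $\Delta y=0$ when $\rho$ is small enough.

**Step 3: comparison of Jacobians.** Fix $y\in\Omega$ with $|v(y)|\le\rho$. Put
$$P=DS(z(y))^{-1},\qquad A=DT(y)-P^{-1},\qquad Q=(P-\lambda I)/\theta .$$
Differentiating (12) gives
$$Dz=I+PA,\qquad DZ=I+QA+F,\qquad F=\tfrac\lambda\theta\big(DS(y)-DS(z(y))\big),$$
and $\|F\|_F\le C|v|$.

Since $\frac1bI\preceq P\preceq\frac1aI$, we have $Q\succeq\frac1{2b}I$ and $P-Q\succeq\frac1{4b}I\succeq(1-\theta)P$. So $Q\preceq\theta P$, and therefore
$$\hat A:=Q^{1/2}AQ^{1/2}\succeq-\theta I .$$

Put $N=(I+QA)^{-1}F$. Since $I+QA=Q^{1/2}(I+\hat A)Q^{-1/2}$, we have $\|N\|_F\le C|v|$. After decreasing $\rho$, we may assume $\|N\|_F\le\frac12$. Then $\det DZ>0$, and
$$\Phi(QA+F)=\Phi(QA)+\Phi(N)+\operatorname{tr}(F-N).$$
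The power series of the logarithm gives $|\Phi(N)|\le\|N\|_F^2$. Next,
$$F-N=Q^{1/2}\hat A(I+\hat A)^{-1}Q^{-1/2}F,$$
and $t^2/(1+t)^2\le C(t-\log(1+t))$ for $t\ge-\theta$. Hence $|\operatorname{tr}(F-N)|\le C|v|\sqrt{\Phi(QA)}$. By Young's inequality and Lemma 3,
$$\theta\,\Phi(DZ-I)\le\Phi(QA)+C|v|^2\le\Phi(Dz-I)+C|v|^2.\tag{13}$$

For a vector field $\xi$, put $\ell(\xi)=\langle\nabla U,\xi\rangle-\operatorname{tr}D\xi$. For $\Psi\in\{z,Z\}$, Taylor's formula gives
$$\big|-\log J_\Psi-\ell(\Psi-\mathrm{id})-\Phi(D\Psi-I)\big|\le\tfrac L2|\Psi(y)-y|^2\le C|v|^2 .$$
Combining this with (12) and (13), we obtain
$$-\log J_z+\theta\log J_Z\ge\lambda\,\ell(v)-C|v|^2.\tag{14}$$

**Step 4: integration.** Define
$$\mathcal E=\mathcal A\cap\{\max_i|v_i(Y)|\le\rho\},\qquad g=\mathbf 1_{\mathcal E}\prod_i(r_0J_{Z_i}(Y))^{w_i}.$$
By Step 2, Lemma 2(a) and the arithmetic–geometric mean inequality, $\mathbb Eg\le1$. Average (14) over $i$, and use $\sum_iw_i\ell(v_i)=0$ and Lemma 2(b). This gives
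$$\bar r\le e^{C\mathcal V}r_0^{1-\theta}g^\theta\quad\text{on }\mathcal E .$$
With $\chi=\mathbf 1_{\mathcal E}e^{-C\mathcal V/2}\in[0,1]$, it follows that $\chi\sqrt{\bar r}\le(1-\theta)\sqrt{r_0}+\theta\sqrt g$ almost surely. Therefore
$$(1-\theta)\,\mathsf H^2(\beta,\nu)\le\big(1-\mathbb E\sqrt{\bar r}\big)+\mathbb E\big[(1-\chi)\sqrt{\bar r}\big].$$

The first term is at most $5h$ by Lemma 4. For the second, note that
$$\sqrt{\bar r}\le\sum_iw_i\sqrt{r_i}\le2+\sum_iw_i(\sqrt{r_i}-1)^2.$$
So the second term is at most $2\mathbb E(1-\chi)+2h$. Finally, (11) and Markov's inequality give
$$\mathbb E(1-\chi)\le\mathbb P(\mathcal A^c)+\frac{\mathbb E[\mathcal V\mathbf 1_{\mathcal A}]}{\rho^2\min_iw_i}+C\,\mathbb E[\mathcal V\mathbf 1_{\mathcal A}]\le\frac{Ch}{\min_iw_i}.\qquad∎$$

## E Proof for Proposition 1

**Part 1.** Let $\xi\sim\mathcal N(0,1)$. For $t\ge0$, the law of $\xi+t\operatorname{sgn}\xi$ has relative entropy $k(t)=t\sqrt{2/\pi}+t^2/2$ with respect to $\mathcal N(0,1)$.

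Take $\gamma_1=\mathcal N(0,\kappa^2)$ and $\gamma_2=\mathcal N(0,1)$, with weights $w$ and $1-w$. Assumption 1 holds with this $\kappa$, and $\gamma_\star=\mathcal N(0,\sigma^2)$ with $\sigma=w\kappa+1-w$.

Let $\mu_1$ be the law of $\kappa(\xi+t\operatorname{sgn}\xi)$ and let $\mu_2=\gamma_2$. Averaging quantile functions shows that $\beta$ is the law of $\sigma\xi+w\kappa t\operatorname{sgn}\xi$. Hence
$$\frac{\mathrm{KL}(\beta\|\gamma_\star)}{\sum_iw_i\mathrm{KL}(\mu_i\|\gamma_i)}=\frac{k(w\kappa t/\sigma)}{w\,k(t)}\longrightarrow\frac\kappa\sigma\qquad(t\to0).$$
The limit tends to $\kappa$ as $w\to0$.

**Part 2.** Take equal weights and
$$\Sigma=\begin{pmatrix}s&0\\0&1\end{pmatrix},\qquad S_\pm=\begin{pmatrix}1&\pm1/2\\\pm1/2&1\end{pmatrix},\qquad\Sigma_\pm=S_\pm\Sigma S_\pm .$$
The barycenter of $\gamma_\pm=\mathcal N(0,\Sigma_\pm)$ is $\mathcal N(0,\Sigma)$, and $\frac14I\preceq\Sigma_\pm\preceq\frac{9s}4I$. Put $u=(\Sigma_\pm)_{22}=1+s/4$.

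Translate $\gamma_\pm$ by $t\Sigma_\pm e_2$. Each input then has relative entropy $t^2u/2$. The barycenter moves by $tue_2$ and has relative entropy $t^2u^2/2$. So the constant in (3) is at least $u$. For translated Gaussians, $\mathsf H^2=1-e^{-\mathrm{KL}/4}$. Letting $t\to0$ shows that the Hellinger constant is at least $u/2$.

Next take $\mu_+=\gamma_+$ and $\mu_-=\mathcal N(0,\eta^2\Sigma_+)$, with $\eta>0$ so small that $\eta^2\Sigma_+\preceq\Sigma_-$. Both inputs have finite $\mathsf R_\infty$. Their barycenter is $\mathcal N(0,\frac14(1+\eta)^2\Sigma_+)$, whose second coordinate has variance greater than $s/16$. The claim follows because $\mathsf R_q(\mathcal N(0,\sigma^2)\|\mathcal N(0,1))=\infty$ when $\sigma^2\ge q'$, and passing to a marginal does not increase $\mathsf R_q$.

**Part 3.** Let $u_1,\dots,u_n\in\mathbb R^{n-1}$ be unit vectors with $\langle u_i,u_j\rangle=-1/(n-1)$ for $i\ne j$. Take equal weights, $\gamma_i=\mathcal N(0,I)$ and
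$$\mu_i=(1-\varepsilon)\gamma_i+\varepsilon\delta_{Ru_i},\qquad\varepsilon\le1/n .$$
Put $B_i=\mathbf 1_{X_i=Ru_i}$. As $R\to\infty$, uniformly over couplings,
$$\mathbb E\Big|\sum_iX_i\Big|^2=R^2\Big(n\varepsilon-\frac1{n-1}\sum_{i\ne j}\mathbb EB_iB_j\Big)+O(R).$$
The optimal coupling maximizes this quantity, and the events $\{B_i=1\}$ can be made disjoint. So it has $\mathbb EB_iB_j\to0$ for $i\ne j$.

Thus, with probability $n\varepsilon-o(1)$, exactly one $B_i$ equals $1$ and $|Y|\ge R/(2n)$. It follows that
$$\liminf_{R\to\infty}\mathsf H^2(\beta,\gamma_\star)\ge1-\sqrt{1-n\varepsilon}\ge n\varepsilon/2.$$
On the other hand, $\mathsf H^2(\mu_i,\gamma_i)\le\mathsf{TV}(\mu_i,\gamma_i)=\varepsilon$.

**Part 4.** Use the Gaussians of Part 2 with $s=1$, so that $\gamma_\star=\mathcal N(0,I)$. Put $P_\pm=S_\pm^{-1}$. For $\phi\in C_c^\infty(\mathbb R^2)$ and small $t$, the maps
$$T_\pm(y)=S_\pm y\pm t\nabla\phi(y)$$
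are gradients of strongly convex functions and average to the identity. So $\beta=(T_-^{-1})_\#\gamma_-$ is the barycenter of $\mu_-=\gamma_-$ and $\mu_+=(T_+)_\#\beta$.

Write $\mathcal L_P\phi=\operatorname{tr}(PD^2\phi)-\langle y,P\nabla\phi\rangle$. The change of variables formula gives
$$\frac{d\beta}{d\gamma_\star}=1-t\,\mathcal L_{P_-}\phi+O(t^2),\qquad\frac{d\,(P_+)_\#\mu_+}{d\gamma_\star}=1-t\,\mathcal L_{P_++P_-}\phi+O(t^2).$$
Both ratios equal $1$ outside a fixed compact set. A Lipschitz bound in total variation would therefore imply
$$\|\mathcal L_{P_-}\phi\|_{L^1(\gamma_\star)}\le C\|\mathcal L_{P_++P_-}\phi\|_{L^1(\gamma_\star)}.$$
Here $P_++P_-=\frac83I$ and $\operatorname{tr}(P_-D^2\phi)=\frac43(\Delta\phi+\partial_1\partial_2\phi)$. Replacing $\phi$ by $\phi(\cdot/\eta)$ and letting $\eta\to0$, we would get
$$\|\partial_1\partial_2\phi\|_{L^1}\le(2C+1)\|\Delta\phi\|_{L^1}\qquad\text{for all }\phi\in C_c^\infty(\mathbb R^2).$$
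Ornstein's theorem [18] states that no such inequality holds between linearly independent homogeneous constant-coefficient operators of the same order. ∎
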